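# Nearly Optimal Splitting of Low-Dimensional Operators on Heterogeneous Parallel Machines, and a Square-Root Law for Partitioned Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long a given parallel machine needs to solve a monotone inclusion with $n$ small, linearly coupled blocks to high accuracy. Only resolvent evaluations take time, and their durations are fixed and known. Let $c(S)$ be the least time in which the machine can evaluate every operator in a set $S$ once, and let $V$ be the maximum of $(\sum_S c(S)^2)^{1/2}$ over all partitions of the operators. Given a bound on the size of a solution, a deterministic block-iterative method takes time $Vd^2$ times a polylogarithmic factor, where $d$ is the largest block dimension. Conversely, for every $\delta>0$ and on every large machine with polynomially many workers and polynomially bounded task times, even randomized asynchronous methods need time $Vn^{-\delta}$. The hard problems have $d=O(\log n)$, inverse-polynomial accuracy, and polynomially many additional scalar blocks known to the coordinator. In this model, $P$ single-core nodes with one copy of the data give a worst-case speedup of only about $\sqrt P$, while two copies give nearly linear speedup for $P\le\sqrt n$.

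## 1 Introduction

Decomposition methods are designed for separable convex programs

$$\min\ \sum_{i=1}^n f_i(x_i)\qquad \text{ST}\quad \sum_{i=1}^n M_ix_i=b, \tag{1}$$

in which each $f_i$ is accessed by solving a subproblem. Building on projective splitting [6, 2], Eckstein [5] proposed an asynchronous ADMM-like method for (1) and for more general monotone inclusions. It runs on a machine whose data are divided among memory pools, each with its own workers, and whose subproblems may take very different times. That work proves convergence. It leaves open how fast such a machine can solve the problem, and how much is gained from asynchrony or lost by dividing the memory.

The related complexity results fall into three groups:

- Dimension-free rates are known for projective splitting [10], for blocks updated at different frequencies [19], and for several models of parallel stochastic optimization [16, 18]. Without further regularity, these bounds are polynomial in the inverse accuracy.
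- Cutting-plane methods depend logarithmically on the accuracy; see [15] for a resolvent version. For Lipschitz convex functions, Dong et al. [4] use a number of subgradient calls nearly linear in the sum of the block dimensions, and Ghadiri et al. [8] allow calls of unequal cost. These are the closest results to ours. They make their calls one at a time.
- Interior-point methods [14] take about $\sqrt n$ iterations for blocks of bounded dimension, with each standard iteration involving every block. The parallel lower bounds of [12, 1] concern one high-dimensional function and identical workers.

This paper gives a single formula for general machines. Let $c(S)$ be the least time in which the machine can solve one subproblem for each $i\in S$, and define

$$V=\max\Big\{\Big(\sum_{l}c(S_l)^2\Big)^{1/2}\ \Big|\ S_1,S_2,\ldots\ \text{disjoint subsets of }\{1,\ldots,n\}\Big\}. \tag{2}$$

As suggested in [5, Remark 5], we also allow cheap operators that belong to the coordinator, for a total of $N\ge n$ operators. Given a bound on the size of a solution, Proposition 8 solves any monotone inclusion with blocks of dimension at most $d$ to accuracy $\varepsilon$ in time

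$$O\big(Vd^2\log^5(2Nd/\varepsilon)\big).$$

It needs no smoothness, strong monotonicity or conditioning assumption. Corollary 14 shows that time $Vn^{-\delta}$ is necessary on *every* large machine with polynomially many workers and polynomially bounded task times. This holds already for polyhedral problems with $d=O(\log n)$ and with $N$ and $1/\varepsilon$ polynomial in $n$.

Section 5 computes the following values, up to constant factors.

| Machine | $V$ |
|---|---|
| One worker, task times $t_i$ | $\sum_i t_i$ |
| One worker per operator, task times $t_i$ | $(\sum_i t_i^2)^{1/2}$ |
| $P$ workers with shared memory, unit times | $\sqrt n+n/P$ |
| $P$ nodes of $u$ cores, data divided evenly, unit times | $\sqrt n+n/(u\sqrt P)$ |
| $P$ single-core nodes, two well-placed copies of the data, unit times | $\sqrt n+n/P$ |

Thus cores sharing a memory give linear speedup until the $\sqrt n$ term dominates, while separate memories give only a square root. The upper bound is attained by a deterministic method that waits for each batch of tasks to finish. In this setting, neither randomization nor asynchrony improves the worst case by a fixed power of $n$.

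These are oracle complexity results. The coordinator solves a convex program defined by integrals, and we neither count that work nor claim that it is practical. We also do not claim that the dependence on $d$ is optimal.

Section 2 develops an abstract algorithm with a weight for each operator, and Section 3 fits the weights to a machine. Section 4 proves the lower bound. Section 5 specializes the results to the machines of [5] and to problem (1).

## 2 A Weighted Form of Block-Iterative Splitting

The data of the problem are:

- Euclidean spaces $\mathcal H_0,\ldots,\mathcal H_N$, with $\dim\mathcal H_i\le d$ for $i\ge1$
- Maximal monotone operators $T_i:\mathcal H_i\rightrightarrows\mathcal H_i$, $i=1,\ldots,N$
- Linear maps $L_i:\mathcal H_0\to\mathcal H_i$, $i=1,\ldots,N$.

We seek $z\in\mathcal H_0$ with

$$0\in\sum_{i=1}^N L_i^*T_i(L_iz). \tag{3}$$

Let $\mathcal K$ be the space of all $v=\big((L_iz,w_i)\big)_{i=1}^N$ with $z\in\mathcal H_0$ and $\sum_iL_i^*w_i=0$. A *Kuhn-Tucker point* is a $p^*\in\mathcal K$ with $p_i^*\in\operatorname{Gph}T_i$ for all $i$. We assume throughout that one exists with $\max_i\|p_i^*\|\le R$, where $R$ is known.

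As in [5], $\operatorname{Prox}_T^\mu(t)$ is the pair $(x,y)\in\operatorname{Gph}T$ with $x+\mu y=t$. For $p=(x,y)\in\mathcal H_i^2$, write $J_ip=\operatorname{Prox}^1_{T_i}(x+y)$.

**Definition 1.** For $\varepsilon\in(0,1]$, an *$\varepsilon$-solution* is a $v\in\mathcal K$ with $\sum_i\|v_i-J_iv_i\|^2\le\varepsilon^2R^2$.

By scaling the graphs, we take $R=1$ in this section. For $p=(x,y)$ and $p'=(x',y')$, put

$$\pi(p)=\langle x,y\rangle,\qquad [p,p']=\langle x,y'\rangle+\langle x',y\rangle.$$

Monotonicity says that $\pi(r-r')\ge0$ for graph points $r,r'$. Since $\mathcal K$ is the product of a subspace and its orthogonal complement,

$$p\in\mathcal K\iff \sum_i[p_i,v_i]=0\ \text{ for all }v\in\mathcal K. \tag{4}$$

In particular, $\sum_i\pi(v_i)=0$ on $\mathcal K$. The two components of $p-J_ip$ sum to zero, which together with monotonicity gives

$$\pi(p-J_ip)=-\tfrac12\|p-J_ip\|^2,\qquad \|J_ip-p_i^*\|\le\sqrt2\,\|p-p_i^*\|. \tag{5}$$

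The algorithm evaluates $J_ip$ only for $\|p\|\le2$, so every result has norm at most $6$. Let $\Gamma_i$ be the nonempty finite set of results obtained so far for operator $i$.

On $\mathcal K$, the separator of projective splitting equals $\sum_i([v_i,r_i]-\pi(r_i))$, with one graph point $r_i$ per operator. We keep these terms separate and retain all of them. Define

$$C_i=\big\{\zeta=(\tau,p,s)\in\mathbb R\times\mathcal H_i^2\times\mathbb R\ \big|\ \|p\|\le2\tau,\ \ s\ge[p,r]-\tau\pi(r)\ \ \forall r\in\Gamma_i\big\}.$$

This cone is a homogenized outer model of the epigraph of the Fitzpatrick function [7], restricted to a ball. Its dimension is $\nu_i=2\dim\mathcal H_i+2$, which is at most $\nu=2d+2$. For $v\in\mathcal K$ and $g\in\mathbb R^N$, set

$$\ell_i(\zeta)=s+g_i\tau-[p,v_i],\qquad D_i=\{\zeta\in C_i\mid\ell_i(\zeta)\le1\},\qquad G=\sum_ig_i.$$

Our first lemma shows that $G$ certifies accuracy, in the manner of [13].

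**Lemma 1.** *Suppose $\ell_i\ge0$ on $C_i$ for all $i$. Then $G\ge0$, $\|v_i\|\le6+G$ and $|g_i|\le6.5+2G$. If also $G\le1$, then $\|J_iv_i\|\le13$ and $\sum_i\|v_i-J_iv_i\|^2\le24G$.*

*Proof.* Taking $\tau=1$ gives $g_i\ge\max_{\|p\|\le2}\min_{r\in\Gamma_i}\{[p,v_i-r]+\pi(r)\}$. By the minimax theorem, there is a convex combination $v_i'=\sum_r\beta_rr$ of $\Gamma_i$ with

$$g_i\ge2\|v_i-v_i'\|+\sum_r\beta_r\pi(r).$$

For any $r'\in\operatorname{Gph}T_i$, monotonicity gives $\pi(r)\ge[r,r']-\pi(r')$. Hence

$$g_i-[v_i,r']+\pi(r')\ge(2-\|r'\|)\,\|v_i-v_i'\|. \tag{6}$$

Take $r'=p_i^*$. The left sides of (6) are then at least $\|v_i-v_i'\|$, and they sum to $G$ by (4). This proves $\sum_i\|v_i-v_i'\|\le G$ and the first three claims.

If $G\le1$, then (5) gives $\|J_iv_i\|\le1+8\sqrt2\le13$. For $r'=J_iv_i$, the left side of (6) is $g_i-\pi(v_i)-\frac12\|v_i-J_iv_i\|^2$. Summing yields $G-\frac12\sum_i\|v_i-J_iv_i\|^2\ge-11G$. □

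We next measure what is still unknown about each operator. Let $\xi(\zeta)=\pi(p)-\tau s$. Lemma 3 will show that a point with $\xi>0$ can be removed from $C_i$ by one evaluation. For $\zeta\in C_i$, define

$$\rho_i(\zeta)=\sup\Big\{\sum_l\sqrt{\max\{\xi(\zeta_l),0\}}\ \Big|\ \zeta=\sum_l\zeta_l\text{ is a finite sum with all }\zeta_l\in C_i\Big\}.$$

On $C_i$ we have $s\ge-30\tau$, so $\xi\le32\tau^2$ and $0\le\rho_i\le6\tau$. The function $\rho_i$ is positively homogeneous and superadditive, hence concave. It can only decrease when $\Gamma_i$ grows.

Fix weights $\gamma_i\ge1/(2N)$ with $\sum_i\gamma_i=1$, and write $\gamma(I)=\sum_{i\in I}\gamma_i$. Given $\eta>0$, let $\eta_i=\eta\gamma_i$ and define

$$\omega_i(\zeta)=\sqrt{\eta_i}\,\rho_i(\zeta)+\eta_i\tau,\qquad \phi_i(v_i,g_i)=\int_{D_i}\omega_i^{\Lambda-\nu_i}\,d\zeta,\qquad \Phi(v,g)=\frac G\eta+\sum_i\gamma_i\phi_i .$$

Here $\Lambda$ is the least positive integer such that

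$$2^{\Lambda-2\nu}\ge X^{3\nu},\qquad\text{where}\quad X=200BN/\varepsilon^2,\quad B=256(\Lambda+1)^2. \tag{7}$$

Thus $\Lambda=O(d\log(2Nd/\varepsilon))$ and $\log X=O(\log(2Nd/\varepsilon))$.

Without the factor involving $\omega_i$, the function $\log\phi_i$ would be a universal barrier [14, 9]. Barriers of this kind are combined with cutting planes in [4]. The new factor, and the use of $\phi_i$ in place of its logarithm, let one evaluation make progress proportional to $\gamma_i\phi_i$, which can be large.

**Lemma 2.** *The function $\phi_i$ is finite exactly on the open set where $\ell_i>0$ on $C_i\setminus\{0\}$, and it is differentiable there. The function $\Phi$ is convex and attains its minimum on $\mathcal K\times\mathbb R^N$.*

*Where $\phi_i$ is finite, let $\mathbb P_i$ be the probability measure on $C_i$ with density proportional to $\omega_i^{\Lambda-\nu_i}e^{-\ell_i}$, and let $\bar\zeta_i=(\bar\tau_i,\bar p_i,\bar s_i)$ be its mean. Then:*

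1. *$\ell_i(\bar\zeta_i)=\Lambda$ and $d\phi_i=\phi_i\,([\bar p_i,dv_i]-\bar\tau_i\,dg_i)$.*
2. *$\mathbb P_i(A+\theta\zeta)\ge e^{-\theta}\,\mathbb P_i(A)$ for all Borel sets $A$, all $\zeta\in D_i$ and all $\theta\ge0$.*
3. *$\bar\zeta_i-\zeta\in C_i$ for all $\zeta\in D_i$.*

*Proof.* By superadditivity, $\omega_i$ does not decrease under translation by an element of $C_i$. If $\ell_i(\zeta)\le0$ for some nonzero $\zeta\in C_i$, translating a small ball in the interior of $D_i$ along $\zeta$ shows that $\phi_i=\infty$. Otherwise $D_i$ is compact.

By homogeneity, the integral of $\omega_i^{\Lambda-\nu_i}$ over $\theta D_i$ is $\theta^\Lambda\phi_i$. Therefore

$$\phi_i=\frac1{\Lambda!}\int_{C_i}\omega_i^{\Lambda-\nu_i}e^{-\ell_i}\,d\zeta,$$

and under $\mathbb P_i$ the variable $\ell_i$ has a gamma distribution with mean $\Lambda$. This formula gives convexity, lower semicontinuity, differentiability and claim 1. The function $\Phi$ is finite when $v=0$ and all $g_i>30$, and its sublevel sets are bounded by Lemma 1. So it has a minimizer.

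Translation by $\theta\zeta$ multiplies the density by at least $e^{-\theta}$, which is claim 2. Finally, let $f$ be a linear function that is nonnegative on $C_i$. Claim 2 with $A=C_i$ gives $\mathbb P_i\{f\ge\theta f(\zeta)\}\ge e^{-\theta}$. Integrating gives $f(\bar\zeta_i)\ge f(\zeta)$, and claim 3 follows because $C_i$ is a closed convex cone. □

Let $\zeta_i^+$ maximize $\xi$ over $D_i$, and put $\kappa_i=(\eta_i\,\xi(\zeta_i^+))^{1/2}$. This is well defined because $0\in D_i$.

Call $i$ *eligible* if $\phi_i\ge1$ and $\xi$ is positive at one of the two points $\bar\zeta_i\pm\frac14\zeta_i^+$. Denote such a point by $\hat\zeta_i=(\hat\tau_i,\hat p_i,\hat s_i)$. It lies in $C_i$ by Lemma 2(3), so $\hat\tau_i>0$ and $\|\hat p_i/\hat\tau_i\|\le2$.

**Algorithm 1: Abstract algorithm for problem (3)**

1. Set $\eta=N$ and $\Gamma_i=\{J_i0\}$ for all $i$.
2. Let $(v,g)$ minimize $\Phi$ over $\mathcal K\times\mathbb R^N$.
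3. If $G\le\varepsilon^2/24$, return $v$.
4. If $\Phi(v,g)<2B$, halve $\eta$ and go to line 2.
5. Sort the eligible indices into classes $\{i\mid2^l\le\phi_i<2^{l+1}\}$. Let the *batch* $I$ be a class that maximizes $\sum_{i\in I}\gamma_i\phi_i^2$.
6. For each $i\in I$, add $J_i(\hat p_i/\hat\tau_i)$ to $\Gamma_i$. Go to line 2.

The analysis uses Grünbaum's inequality in the following form [11, Lemma 5.12]: a halfspace containing the mean of a log-concave probability density has probability at least $1/e$.

**Lemma 3.** *For each $i\in I$, line 6 multiplies $\phi_i(v_i,g_i)$ by at most $5/6$.*

*Proof.* Let $r=J_i(\hat p_i/\hat\tau_i)$. By (5) and $\xi(\hat\zeta_i)>0$,

$$[\hat p_i,r]-\hat\tau_i\pi(r)\ge\pi(\hat p_i)/\hat\tau_i>\hat s_i .$$

So $C_i$ is intersected with a halfspace $H$ whose complement $H^c$ contains $\hat\zeta_i$. Since $\omega_i$ cannot increase, it suffices to show that $\mathbb P_i(H)\le5/6$. The density of $\mathbb P_i$ is log-concave.

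If $\hat\zeta_i=\bar\zeta_i+\frac14\zeta_i^+$, then $H^c-\frac14\zeta_i^+$ contains the mean. Lemma 2(2) then gives $\mathbb P_i(H^c)\ge e^{-5/4}>1/6$.

In the other case, $H^c+\frac14\zeta_i^+$ contains the mean. Hence $e^{-1/4}\,\mathbb P_i(H)\le\mathbb P_i(H+\frac14\zeta_i^+)\le1-1/e$, and $\mathbb P_i(H)<0.82$. □

**Lemma 4.** *After every execution of line 2,*

$$\Phi\le4B,\qquad G\le51N,\qquad \eta>\varepsilon^2/(96B),\qquad \phi_i<X,\qquad \kappa_i\le4 .$$

*Moreover, $\phi_i\ge4$ implies $\kappa_i>1/4$. The first value of $\Phi$ is at most $51$.*

*Proof.* Initially, try $v=0$ and $g_i=40+10\eta_i$. On $D_i$ we then have $\tau\le1/(10+10\eta_i)$, $\|p\|\le1/5$, $-3\le s\le1$ and $\omega_i\le1$. So $\phi_i\le1$ and $\Phi\le51$.

Neither halving $\eta$ nor enlarging $\Gamma_i$ increases $\eta\Phi$. Thus $G\le\eta\Phi\le51N$, and a halving at most doubles $\min\Phi$, which gives $\Phi\le4B$. A halving occurs only when $\varepsilon^2/24<G<2B\eta$, which gives the bound on $\eta$. It follows that

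$$\phi_i\le8BN<X,\qquad \eta_i\ge1/X,\qquad 50+4G\le X.$$

By Lemma 1, $|\ell_i(\zeta)-s|\le(18.5+4G)\tau$ on $C_i$. Hence $D_i$ contains

$$\{\zeta\mid0\le\tau\le1/X,\ \|p\|\le2\tau,\ 30\tau\le s\le31\tau\},$$

whose volume is at least $(\nu X)^{-\nu}\ge X^{-2\nu}$. Suppose $\kappa_i>4$. By concavity, $\omega_i\ge2$ on the subset $\frac12(\zeta_i^++D_i)$ of $D_i$. Then (7) gives $\phi_i\ge2^{\Lambda-\nu}2^{-\nu}X^{-2\nu}\ge X$, a contradiction.

Finally, suppose $\phi_i\ge4$ and $\kappa_i\le1/4$. Stationarity of $\Phi$ in $g_i$ reads

$$\eta_i\phi_i\bar\tau_i=1. \tag{8}$$

By Lemma 2(3), $\eta_i\tau\le\eta_i\bar\tau_i\le1/4$ on $D_i$. Homogeneity gives $\eta_i\xi\le\kappa_i^2\ell_i^2$ on $C_i$, and therefore $\sqrt{\eta_i}\rho_i\le\kappa_i\ell_i$. So $\omega_i\le1/2$ on $D_i$.

On $D_i$ we also have $\tau\le X$, $\|p\|\le2X$ and $-30X\le s\le1+(18.5+4G)X$. Thus $D_i$ lies in a cube of side $X^2$, and $\phi_i\le2^{-(\Lambda-\nu)}X^{2\nu}\le1$. This is again a contradiction. □

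The next estimate is the source of the squares in (2).

**Lemma 5.** *Whenever line 5 is reached, $\sum_{i\text{ eligible}}\gamma_i\phi_i^2\ge16$.*

*Proof.* Stationarity in $v$ and (4) show that $(\gamma_i\phi_i\bar p_i)_i\in\mathcal K$. Multiply $\ell_i(\bar\zeta_i)=\Lambda$ by $\gamma_i\phi_i$ and sum over $i$. Using (4) and (8), we obtain

$$\sum_i\gamma_i\phi_i\bar s_i+G/\eta=\Lambda\sum_i\gamma_i\phi_i .$$

The same two facts give

$$\sum_i\gamma_i\eta_i\phi_i^2\,\xi(\bar\zeta_i)=\eta\sum_i\pi(\gamma_i\phi_i\bar p_i)-\sum_i\gamma_i\phi_i\bar s_i=-\sum_i\gamma_i\phi_i\bar s_i .$$

Consequently,

$$\Phi=\sum_i\gamma_iA_i,\qquad A_i=(\Lambda+1)\phi_i+\eta_i\phi_i^2\,\xi(\bar\zeta_i). \tag{9}$$

Since $\bar\zeta_i/\Lambda\in D_i$, we have $\eta_i\xi(\bar\zeta_i)\le\Lambda^2\kappa_i^2\le16\Lambda^2$. So $A_i\le B$ if $\phi_i<1$, and $A_i\le B\phi_i^2/16$ if $\phi_i\ge1$.

Suppose $\phi_i\ge1$ but $i$ is not eligible. Averaging the quadratic form $\xi$ over the two points $\bar\zeta_i\pm\frac14\zeta_i^+$ gives $\xi(\bar\zeta_i)\le-\xi(\zeta_i^+)/16$. Therefore

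$$A_i\le\phi_i\big(\Lambda+1-\kappa_i^2\phi_i/16\big).$$

This is at most $B$ if $\phi_i\le256(\Lambda+1)$. Otherwise it is negative, because $\kappa_i>1/4$ by Lemma 4.

Thus every ineligible index has $A_i\le B$, and (9) gives $2B\le\Phi\le B+\frac B{16}\sum_{i\text{ eligible}}\gamma_i\phi_i^2$. □

**Proposition 6.** *Algorithm 1 terminates with an $\varepsilon$-solution, and its batches $I_1,I_2,\ldots$ satisfy*

$$\sum_k\sqrt{\gamma(I_k)}=O\big(d^2\log^{7/2}(2Nd/\varepsilon)\big).$$

*Proof.* Let $h=\lceil\log_2X\rceil$. There are at most $h$ classes in line 5, so the chosen class $I$ has $\sum_{i\in I}\gamma_i\phi_i^2\ge16/h$. If its values lie in $[a,2a)$, then $a^2\gamma(I)\ge4/h$. By Lemma 3, line 6 lowers $\min\Phi$ by at least

$$\tfrac16\,a\,\gamma(I)\ge\tfrac13\sqrt{\gamma(I)/h}.$$

By Lemma 4, there are at most $h$ halvings, each raising $\min\Phi$ by at most $2B$. Since $\min\Phi$ starts at no more than $51$ and stays nonnegative, the decreases total at most $3Bh$. Hence $\sum_k\sqrt{\gamma(I_k)}\le9Bh^{3/2}$.

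Each batch has $\gamma(I_k)\ge1/(2N)$, so the algorithm terminates. Its output is an $\varepsilon$-solution by Lemma 1. □

## 3 Implementation on a General Machine

A *machine* consists of a finite set of workers and times $t_{ij}\in(0,\infty]$ for $i=1,\ldots,n$, where $n\ge2$. Worker $j$ needs time $t_{ij}$ for one Prox operation on $T_i$, and an infinite time means that it lacks the data. Every operator has at least one finite time. A worker executes one task at a time, without interruption.

The operators $T_{n+1},\ldots,T_N$ are *free*: the coordinator knows them. It also knows the machine, the maps $L_i$, and $R$, and its own calculations take no time. A *method* may assign any task, with any argument and proximal parameter, to an idle worker at any moment. It may use random bits and all results returned so far. This includes the asynchronous implementations in [5].

For $S\subseteq\{1,\ldots,n\}$, let $c(S)$ be the least time in which one task can be completed for each $i\in S$. The function $c$ is monotone and subadditive. We extend it to subsets of $\{1,\ldots,N\}$ by ignoring the free operators.

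In view of Proposition 6, we want weights whose sums dominate $c^2$. We obtain them by linear programming duality and a rounding argument of the kind used for subadditive valuations in [3].

**Lemma 7.** *Let $r=\lceil\log_2n\rceil+2$. There are weights $\gamma_i\ge1/(2N)$ with sum $1$ such that $c(S)\le2rV\sqrt{\gamma(S)}$ for every $S$.*

*Proof.* Let $y\in\mathbb R^n_+$ minimize $Y=\sum_iy_i$ subject to $\sum_{i\in S}y_i\ge c(S)^2$ for all nonempty $S$. By duality, $Y=\sum_S\lambda_Sc(S)^2$ for some $\lambda\ge0$ with $\sum_{S\ni i}\lambda_S\le1$ for all $i$.

Sample each $S$ independently with probability $\lambda_S$. Then give each covered index, independently and uniformly, to one of the sampled sets containing it. This produces disjoint sets $S'\subseteq S$.

Condition on $S$ being sampled. A given index lies in $r$ or more other sampled sets with probability at most $1/r!\le1/(2n)$. So with probability at least $1/2$, every index of $S$ lies in at most $r$ sampled sets. Given such a sample, $S'$ retains each index of $S$ independently with probability at least $1/r$.

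By subadditivity, one part of a uniformly random partition of $S$ into $r$ parts has expected cost at least $c(S)/r$. By monotonicity, so does $S'$. Jensen's inequality now gives

$$V^2\ge\mathbb E\sum c(S')^2\ge Y/(2r^2).$$

Take $\gamma_i=y_i/(2Y)+1/(2N)$, with $y_i=0$ for $i>n$. Then $c(S)^2\le2Y\gamma(S)\le4r^2V^2\gamma(S)$. □

**Proposition 8.** *On any machine, a deterministic method finds an $\varepsilon$-solution of (3), under the assumptions of Section 2, in time $O(Vd^2\log^5(2Nd/\varepsilon))$.*

*Proof.* Run Algorithm 1 with the weights of Lemma 7, executing each batch by a shortest schedule. Line 1 takes time $c(\{1,\ldots,n\})\le V$. The batches take time $\sum_kc(I_k)\le2rV\sum_k\sqrt{\gamma(I_k)}$, and Proposition 6 bounds this sum. □

**Remark 1.** Proposition 8 remains valid if the $t_{ij}$ are only upper bounds on the task times.

## 4 A Lower Bound for Asynchronous Methods

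With unlimited throughput, a method could tabulate a low-dimensional operator on a fine grid. We exclude this as follows.

**Assumption 9.** For a fixed $\sigma\ge1$, the machine has at most $n^\sigma$ workers, and all finite times lie in $[1,n^\sigma]$.

The hard problem hides a sequence of labels. The constraints of step $j$ can be found only by a method that knows label $j$, and they reveal label $j+1$. Each constraint is placed in one random member of a group of operators, so finding it takes time comparable to the cost of the group. From $m$ groups we will build nearly $\sqrt m$ steps.

We first make each group uniformly hard to search.

**Lemma 10.** *Let $c(S)\ge c_0>0$ and $\beta\in(0,1)$, and put $c'=\beta c_0/(2+\ln n)$. There is a nonempty $S'\subseteq S$ such that $|Q\cap S'|\le\beta|S'|$ whenever $c(Q)\le c'$.*

*Proof.* Otherwise, we could repeatedly remove more than a fraction $\beta$ of what remains of $S$ by a set of cost at most $c'$. After at most $(1+\ln n)/\beta$ removals, nothing would remain. Subadditivity would then give $c(S)<c_0$. □

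Fix positive integers $a$ and $J$, a prime $q$, and a prime $k$ with

$$3Ja^{J+3}q^3<k\le6Ja^{J+3}q^3. \tag{10}$$

A *label* is a vector $u\in\{0,\ldots,q-1\}^a$. We also regard it as the coefficient vector of a polynomial $u(\cdot)$ of degree less than $a$. Two distinct labels agree at no more than $a$ points of $\mathbb F_q$, and likewise of $\mathbb F_k$.

Let $\theta_u=(1,u,\|u\|^2)\in\mathbb R^{a+2}$. Expanding the square shows that there is a vector $\chi_u\in\mathbb R^{a+2}$ with

$$\langle\chi_u,\theta_{u'}\rangle=3\|u-u'\|^2-1\qquad\text{for all labels }u'.$$

Let $K$ be the cone generated by all the $\theta_u$, and let $K^u=\{x\in K\mid\langle\chi_u,x\rangle\ge0\}$.

For $u\ne u'$, the function $\langle\chi_u+\chi_{u'},\cdot\rangle$ is positive on every generator of $K$. So a point of $K$ lies outside $K^u$ for at most one $u$. We say that a task with argument $t$ *probes* $u$ if the projection of $t$ onto $K$ lies outside $K^u$. Each task probes at most one label. Unless it probes $u$, it returns the same result for the normal cone operators of $K$ and $K^u$, whatever its proximal parameter.

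Let $T=q^J$. A *route* is a sequence of labels $(u_0,\ldots,u_T)$ with $u_0=0$. For a step $j\in\{0,\ldots,T-1\}$ and a level $l\in\{1,\ldots,J\}$, let

$$j_l=\lfloor j/q^{l-1}\rfloor\bmod q,\qquad s_l(j)=q^l\lfloor j/q^l\rfloor.$$

The *address* of the route at step $j$ is $\big(u_{s_l(j)}(j_l)\bmod q\big)_{l=1}^J\in\mathbb F_q^J$.

A *cell* is a tuple $(j,A,e,b,y,y')$ consisting of a step $j$, an address $A$, a position $e\in\{1,\ldots,a\}$, a digit $b\in\{0,\ldots,q-1\}$, and $y,y'\in\mathbb F_k$. The number of cells is

$$q^{2J}aqk^2\le36J^2(aq)^{2J+7}. \tag{11}$$

A route *occupies* this cell if $A$ is its address at step $j$, $y'=u_j(y)\bmod k$, and $b$ is entry $e$ of $u_{j+1}$. It then places the vector $\theta_{u_j}$ in the cell.

Now fix secret labels $u_0^*=0,u_1^*,\ldots,u_{T-1}^*$. They determine a secret address at every step. Let $u_T^*$ be a formal symbol that differs from every label in every entry. A cell is *marked* if $A$ is the secret address at step $j$, $y'=u_j^*(y)\bmod k$, and $b$ is **not** entry $e$ of $u_{j+1}^*$. Each step has at most $aqk$ marked cells.

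The *score* of a route is the sum of $\langle\chi_{u_j^*},\theta_{u_j}\rangle$ over the marked cells that it occupies.

**Lemma 11.** *Every route has score at most $-1$.*

*Proof.* Call a step *matched* if the route has the secret address there. Only matched steps contribute to the score.

Call a matched step $j$ a *departure* if $u_j=u_j^*$ and $u_{j+1}\ne u_{j+1}^*$. A departure contributes at most $-k$.

Call a matched step a *collision* if $u_j\ne u_j^*$. At a collision, the route occupies at most $a$ marked cells for each position $e$, so the step contributes at most $a^2\cdot3aq^2$. All other steps contribute zero.

An *interval of height $l$* is a set of steps $[s,s+q^l)$ with $q^l$ dividing $s$. The address coordinates above level $l$ are constant on it. Call the interval matched if these coordinates agree with the secret ones. The whole range $[0,T)$ is matched.

Suppose a matched interval begins with $u_s=u_s^*$. If it has a step with $u_{j+1}\ne u_{j+1}^*$, the first such step is matched, because its address coordinates up to level $l$ depend only on $u_s,\ldots,u_j$. That step is therefore a departure. Hence such an interval has no collisions unless it has a departure. It also follows that $[0,T)$ contains a departure, since $u_T\ne u_T^*$.

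We claim that a matched interval of height $l$ with $D$ departures has at most

$$lqa^lD+a^l\,\mathbf 1\{u_s\ne u_s^*\} \tag{12}$$

collisions. This is clear for $l=0$. For $l\ge1$, the interval has $q$ subintervals of height $l-1$. The one numbered $b$ is matched exactly when $u_s(b)=u_s^*(b)$ in $\mathbb F_q$.

- If $u_s\ne u_s^*$, at most $a$ subintervals are matched, and summing their bounds gives (12).
- If $u_s=u_s^*$ and $D=0$, there are no collisions.
- If $u_s=u_s^*$ and $D\ge1$, summing gives at most $(l-1)qa^{l-1}D+qa^{l-1}\le lqa^lD$.

This proves the claim. Applied to $[0,T)$, it bounds the score by $D(-k+3Ja^{J+3}q^3)$ with $D\ge1$. The result follows from (10). □

We next turn routes into a problem of the form (3). Routes are the source-to-sink paths of a layered acyclic network. A node in layer $j<T$ records $u_j,u_{s_1(j)},\ldots,u_{s_J(j)}$, and its outgoing arcs correspond to the choices of $u_{j+1}$. The next node is well defined because $s_l(j+1)$ is either $s_l(j)$ or $j+1$. The network has at most $Tq^{a(J+2)}$ arcs, and each arc determines the cells occupied at its step.

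Let $\mathcal H_0$ be the space of arc vectors $z$ that conserve flow at every interior node, and let $F(z)$ be the flow value. For each cell, let $L_{\rm cell}z$ be the sum of the vectors that the arcs place in it, weighted by $z$.

Suppose that each cell has its own nonempty *group* of machine operators, one of which is its *guard*. For $j=0,\ldots,T$, the instance $\mathcal I_j$ has the following operators:

- For each arc, a free operator: the normal cone of $\mathbb R_+$, applied to the flow on that arc.
- One free operator $\partial f_0$, applied to $F(z)$, where $f_0(F)=-F$ for $F\le1$ and $f_0(F)=+\infty$ otherwise.
- For each member of a cell's group, the normal cone of $K$, applied to $L_{\rm cell}z$. For the guard of a marked cell of a step $j'<j$, the cone $K$ is replaced by $K^{u_{j'}^*}$.
- For each unused machine operator, $T_i=0$ on $\mathbb R$, with $L_i=0$.

The linear maps and the free operators depend neither on the secret labels nor on the guards.

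**Lemma 12.** *There is an $R\ge1$, polynomial in $a$, $q$, $k$ and $T$, such that every $\mathcal I_j$ has a Kuhn-Tucker point with $\max_i\|p_i^*\|\le R$. If $\varepsilon\le1/(4NR^2)$, then $\mathcal I_{T-1}$ and $\mathcal I_T$ have no common $\varepsilon$-solution.*

*Proof.* Let $z^+$ be the unit flow along $(u_0^*,\ldots,u_{T-1}^*,0)$. This route occupies no marked cell before the last step. So $z^+$, with zero multipliers, gives a Kuhn-Tucker point of $\mathcal I_j$ for every $j<T$.

Now consider $\mathcal I_T$. Scores are additive over arcs. Let $\psi(x)$ be the largest score of a path from node $x$ to the sink, and let $\Psi=-\psi(\text{source})$. Then $\Psi\ge1$ by Lemma 11. For an arc $\alpha$ from $x$ to $x'$, the number $r_\alpha=\psi(x)-\operatorname{score}(\alpha)-\psi(x')$ is nonnegative. Conservation of flow gives

$$\Psi F(z)+\sum_{\text{marked cells}}\langle\chi_{u_j^*},L_{\rm cell}z\rangle+\sum_\alpha r_\alpha z_\alpha=0\qquad(z\in\mathcal H_0).$$

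Let $w^-$ have component $-1$ for $f_0$, $-\chi_{u_j^*}/\Psi$ for the guard of each marked cell, $-r_\alpha/\Psi$ for each arc, and zero elsewhere. Then $z=0$ and $w^-$ give a Kuhn-Tucker point of $\mathcal I_T$. The components of both points are polynomially bounded.

Suppose $(z,w)$ gives a common $\varepsilon$-solution. Every operator other than $\partial f_0$ is the normal cone operator of a closed convex cone. Let $\sum'$ denote summation over these operators, and let $w_0$ be the multiplier for $f_0$.

In $\mathcal I_T$, each $L_iz$ is within $\varepsilon R$ of a cone whose polar contains $w_i^-$. In $\mathcal I_{T-1}$, each $w_i$ is within $\varepsilon R$ of the polar of a cone that contains $L_iz^+$. Hence

$$F(z)={\sum}'\langle w_i^-,L_iz\rangle\le N\varepsilon R^2\le\tfrac14,\qquad -w_0={\sum}'\langle w_i,L_iz^+\rangle\le\tfrac14 .$$

Every point of $\operatorname{Gph}\partial f_0$ has first coordinate $1$ or second coordinate $-1$. So $(F(z),w_0)$ is at distance at least $3/4>\varepsilon R$ from this graph, a contradiction. □

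**Proposition 13.** *For $\delta\in(0,\frac12)$ and $\sigma\ge1$, there is a constant $C$ with the following property. Take any machine satisfying Assumption 9 and any disjoint nonempty sets $S_1,\ldots,S_m$ of its operators. There is a family of instances of (3), sharing the same $L_i$, free operators and $R$, in which*

- *every $T_i$ is the subdifferential of a polyhedral convex function,*
- *$d\le C\log_2n$ and $N\le n^C$, and the free operators are scalar.*

*Any method that, on each of these instances, returns an $n^{-C}$-solution by time $H$ with probability at least $2/3$ has*

$$H\ge\frac{\big(\sum_lc(S_l)^2\big)^{1/2}}{m^\delta(\log_22n)^C}.$$

*Proof.* Sets with $c(S_l)^2<\frac1{2n}\sum_{l'}c(S_{l'})^2$ contribute at most half of the sum. The costs of the other sets fall into $O(\log n)$ dyadic classes. By keeping the best class, we may assume that $c(S_l)\ge c_0$ for all $l$, and it suffices to prove

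$$H\ge c_0m^{1/2-\delta}/(\log_22n)^{O(1)}.$$

Set $J=\lceil4/\delta\rceil$ and $\bar a=\lceil(2\sigma+8)\log_2n\rceil$. Let $q$ be the largest prime with $36J^2(\bar aq)^{2J+7}\le m$. The case in which there is no such prime is treated at the end. Let $a\le\bar a$ be the least integer with $q^a\ge n^{2\sigma+8}$, and choose $k$ by (10).

By (11), each cell can be given its own set $S_l$. Apply Lemma 10 to that set with $\beta=1/(20aqk)$, and let the resulting subset be the cell's group. Since $q^a\le n^{2\sigma+9}$, the quantities $N$, $R$ and $4NR^2$ are polynomial in $n$. Also $d=a+2$.

Choose $u_1^*,\ldots,u_{T-1}^*$ and all the guards independently and uniformly. Fix the method's random bits, and let $H_0=Tc'/2$, with $c'$ as in Lemma 10. Let $\mathcal R_j$ be the run of the method on $\mathcal I_j$ up to time $H_0$. Since $H_0\le n^{\sigma+2}$, each run starts at most $n^{2\sigma+3}$ tasks.

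Let $\tau_j$ be the first time in $\mathcal R_j$ at which a task finishes that probes $u_j^*$ at the guard of a marked cell of step $j$. Put $\tau_j=\infty$ if there is no such task, and put $\tau_{-1}=0$. The runs $\mathcal R_j$ and $\mathcal R_{j+1}$ start the same tasks before $\tau_j$, and they coincide if $\tau_j=\infty$.

For $1\le j\le T-1$, the instance $\mathcal I_{j-1}$ is independent of $u_j^*$. Hence the probability that $\mathcal R_{j-1}$ probes $u_j^*$ for some such $j$ is at most $Tn^{2\sigma+3}/q^a\le1/10$. Outside this event, every task of $\mathcal R_j$ that probes $u_j^*$ starts at time $\tau_{j-1}$ or later.

Let $Q_j$ be the set of operators that have a task of $\mathcal R_j$ starting and finishing in $[\tau_{j-1},\tau_{j-1}+c']$. Take $Q_j=\emptyset$ if $\tau_{j-1}=\infty$. By the definition of $c$, we have $c(Q_j)\le c'$. Call step $j$ *fast* if $Q_j$ contains the guard of one of its marked cells.

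The labels and the guards of earlier steps determine $Q_j$ and the marked cells of step $j$. The guards of step $j$ are independent of these data. By Lemma 10, step $j$ is therefore fast with probability at most $aqk\beta=1/20$. By Markov's inequality, at least $T/2$ steps are fast with probability at most $1/10$.

With probability at least $4/5$, neither exceptional event occurs. Suppose that $\tau_{T-1}$ were then finite. All the $\tau_j$ would be finite and nondecreasing, and more than $T/2$ of their increments would exceed $c'$. This would give $\tau_{T-1}>H_0$, which is impossible.

So $\mathcal R_{T-1}=\mathcal R_T$ with probability at least $4/5$, and this remains true after averaging over the random bits. By Lemma 12, the probabilities of success by time $H_0$ on $\mathcal I_{T-1}$ and on $\mathcal I_T$ sum to at most $6/5$. One of them is below $2/3$. Using (10) and Bertrand's postulate, we conclude that

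$$H>H_0=\frac{q^Jc_0}{40aqk(2+\ln n)}\ge\frac{c_0\,q^{J-4}}{(\log_22n)^{O(1)}}\ge\frac{c_0\,m^{(J-4)/(2J+7)}}{(\log_22n)^{O(1)}} .$$

The last exponent is at least $\frac12-\delta$.

If no prime $q$ exists, then $m\le(\log_22n)^{O(1)}$. In that case, use a single group from Lemma 10 with $\beta=1/20$, and take $\mathcal H_0=\mathbb R$ with the objective $f_0(z)$. Compare the instance in which all members of the group are zero operators with the one in which a random guard imposes $z\le0$. As in Lemma 12, the two have no common $1/(4NR^2)$-solution, now with $R=2$. Their runs agree up to time $c'$ with probability at least $19/20$. Hence $H>c'$, which suffices. □

**Corollary 14.** *Fix $\delta>0$ and $\sigma\ge1$. For all sufficiently large $n$, on every machine satisfying Assumption 9, every method that succeeds with probability at least $2/3$ needs worst-case time at least $Vn^{-\delta}$ on problems of the kind described in Proposition 13.*

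*Proof.* Apply Proposition 13, with $\min\{\delta/2,1/4\}$ in place of $\delta$, to sets attaining the maximum in (2). □

## 5 Partitioned Memory and an ADMM-Like Algorithm

We now specialize to the machines of [5]. The operators are partitioned into pools $S_1,\ldots,S_P$. Pool $p$ has $u_p$ workers. Each of them takes time $t_i$ on an operator $i\in S_p$ and cannot evaluate operators of other pools. Write $t(S)=\sum_{i\in S}t_i$.

**Proposition 15.** *For this machine, $V^2$ is within a factor of $2$ of*

$$\sum_{i=1}^nt_i^2+\sum_{p=1}^P\Big(\frac{t(S_p)}{u_p}\Big)^2 .$$

*Proof.* The partitions into singletons and into pools show that $V^2$ is at least each of the two sums. Conversely, assigning waiting tasks to idle workers gives $c(S)\le\max_{i\in S}t_i+\max_pt(S\cap S_p)/u_p$. Hence

$$c(S)^2\le2\sum_{i\in S}t_i^2+2\sum_p\big(t(S\cap S_p)/u_p\big)^2.$$

Summing over disjoint sets $S$ proves the upper bound. □

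Suppose that all times are $1$ and each pool has one worker. However the operators are placed, $\sum_pc(S_p)^2\ge n^2/P$. Proposition 13 then requires time $n/(P^{1/2+\delta}(\log_22n)^C)$. By Proposition 8, a single worker solves the same problems in time $n(\log_22n)^{O(1)}$. This is the square-root law for partitioned memory.

Replication is a classical remedy for memory contention [17]. Here two copies are enough.

**Proposition 16.** *Let $P$ be even and let all finite times be $1$. The operators can be stored on $P$ single-worker nodes, each operator on exactly two nodes, so that $V^2\le n+4n^2/P^2$. Every machine with $P$ workers and unit times has $V\ge\max\{\sqrt n,n/P\}$.*

*Proof.* Spread the operators over a square grid of side $P/2$, with at most $b=\lceil4n/P^2\rceil$ operators in each square. Give each row and each column its own node, and store every operator at the nodes of its row and its column.

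Given a nonempty $S$, put $\theta=\sqrt{b|S|}$. Each row with at most $\theta$ members of $S$ evaluates them itself. There are at most $|S|/\theta$ other rows, and they leave their members to the column nodes. Each column node receives at most $b|S|/\theta=\theta$ tasks.

Thus $c(S)^2\le b|S|$, and so $V^2\le bn\le n+4n^2/P^2$. The lower bound follows from the partition into singletons and the partition with one part. □

Allowing each worker to evaluate more operators cannot increase $V$, so Proposition 16 also gives the shared-memory entry of the table in Section 1.

Finally, we return to (1), with each $f_i$ closed proper convex.

**Assumption 17.** There are $x^*$ and $\lambda^*$ with $\sum_iM_ix_i^*=b$ and $-M_i^\top\lambda^*\in\partial f_i(x_i^*)$ for all $i$. A bound $R\ge\|\lambda^*\|+\max\{\|b\|,\max_i\|M_ix_i^*\|\}$ is known. The ADMM subproblems

$$\min_x\ f_i(x)+\langle t,M_ix\rangle+\tfrac12\|M_ix\|^2 \tag{13}$$

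have solutions for all $t$.

The last requirement follows from the regularity assumption made in [5]; see [5, Proposition 18].

**Proposition 18.** *Let Assumption 17 hold, and suppose every $M_i$ has rank at most $d$, where $d\ge1$. On any machine whose tasks are the subproblems (13), a deterministic method takes time $O(Vd^2\log^5(2nd/\varepsilon))$ to find $x$ with*

$$\Big\|\sum_iM_ix_i-b\Big\|\le\sqrt{n+1}\,\varepsilon R,\qquad \sum_if_i(x_i)\le\sum_if_i(x_i^*)+16\sqrt{n+1}\,\varepsilon R^2 .$$

*Proof.* Let $\mathcal H_0$ be the space containing $b$. Take $\mathcal H_i=\operatorname{im}M_i$ for $i\le n$ and $\mathcal H_{n+1}=\operatorname{span}\{b\}$, and let each $L_i$ be the orthogonal projection onto $\mathcal H_i$. Let $T_{n+1}\equiv b$ be free. For $i\le n$, define

$$\operatorname{Gph}T_i=\{(\lambda,-M_ix)\mid\lambda\in\mathcal H_i,\ -M_i^\top\lambda\in\partial f_i(x)\}.$$

This operator is monotone. If $x$ solves (13) for $t\in\mathcal H_i$, then $(t+M_ix,-M_ix)\in\operatorname{Gph}T_i$. So $T_i$ is maximal by Minty's theorem, and (13) computes its Prox operation. The choices $z=\lambda^*$, $w_i^*=-M_ix_i^*$ and $w_{n+1}^*=b$ give a Kuhn-Tucker point bounded by $R$.

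Let $v_i=(L_iz,w_i)$ be the output of the method of Proposition 8. In additional time at most $V$, compute $(\lambda_i,y_i)=J_iv_i$, where $y_i=-M_ix_i$ for $i\le n$ and $y_{n+1}=b$. Then $b-\sum_iM_ix_i=\sum_{i\le n+1}(y_i-w_i)$, which gives the first estimate.

The subgradient inequality and $\sum_i\langle L_iz,w_i-w_i^*\rangle=0$ give

$$\sum_{i\le n}\big(f_i(x_i)-f_i(x_i^*)\big)\le\sum_{i\le n+1}\big(\langle\lambda_i-L_iz,\,y_i-w_i^*\rangle+\langle L_iz,\,y_i-w_i\rangle\big).$$

By Lemma 1, $\|y_i-w_i^*\|\le14R$ and $\|L_iz\|\le7R$. The second estimate follows from the Cauchy-Schwarz inequality. □

**Remark 2.** Selecting blocks adaptively is essential to these bounds. Consider methods that work in sweeps, evaluating every operator once and only then using the results. Corollary 14, applied to the machine with one unit-time worker per operator, shows that they need $n^{1/2-\delta}$ sweeps. On a machine with one worker, however, $V$ is the time of a single sweep.

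**Remark 3.** The proofs use only four facts about the machine. The function $c$ is monotone and subadditive. A set $S$ can be evaluated in time $c(S)$. It cannot be evaluated within any shorter window. Finally, for the lower bound, only polynomially many tasks start by time $n\,c(\{1,\ldots,n\})$. The results therefore extend to any model of communication or contention with these properties.
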